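# An Elementary Proof of the Finite-Sample Bound for Histogram Bellman Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Bellman Calibration corrects a value predictor by repeatedly averaging estimated Bellman targets over $B$ bins. Its main guarantee bounds the statistical part of the calibration error at rate $\sqrt{(B/n)\log(n/B)}$, although the same $n$ transitions determine the bins, the targets, and the averages. The existing proof combines VC covering bounds, a chaining inequality, and concentration for localized Rademacher complexities. We give a self-contained proof that needs none of them. We round all possible regression steps to a single grid, apply a Chernoff bound at each grid point, and take a union bound. The proof allows data-adaptive bins, gives explicit constants, and covers all iterations on one event. It also removes the logarithmic dependence on the number of iterations from the accompanying value-error bound.

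## 1 Introduction

A value predictor is Bellman calibrated if its Bellman residual has mean zero on each of its level sets. The paper *Bellman Calibration for V-Learning in Offline Reinforcement Learning* (Anonymous, 2027), which we call BC, shows that iterated histogram regression achieves this property approximately, without realizability or Bellman completeness. We take its central finite-sample result, Theorem 3, as the main theorem. The argument for that theorem also supplies the statistical part of BC's value-error and hybrid guarantees.

The difficulty is that the data are reused. Both the bins and the response at each step depend on the sample on which the regression is run. BC handles this by bounding an empirical process indexed by products of functions. It computes a VC-subgraph covering bound, transfers it to the product class, applies the maximal inequality of van der Vaart & Wellner (2011), finds a critical radius, and invokes the localized concentration inequality of Foster & Syrgkanis (2023). These steps occupy its Appendices H and I.

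We observe that one coarse discretization is enough. The squared error to be proved is at least of order $B/n$, so rounding may cost $B/n$ in mean loss. We can therefore round each bin edge to probability $1/n$ and each bin value to precision $B/n$. This leaves $\exp\{O(B\log(en/B))\}$ possibilities, and a union bound over them already gives the claimed rate.

**Contributions.**

1. We prove the **calibration bound** of BC's Theorem 3 without empirical-process theory. The only tail inequality used is Markov's.
2. The bound holds **for all iterations simultaneously**. As a result, BC's Theorem 4 holds with $\log(1/\delta)$ in place of $\log(K/\delta)$.

We do not treat BC's separate theorem on fully iterated isotonic regression.

### 1.1 Related work

**Post-hoc calibration.** Statement numbers in BC refer to the conference version; a preprint with the same title is van der Laan & Kallus (2025). Morimura (2026) adapts the analysis to a fixed partition of a learned error score, and van der Laan & Kallus (2026) study isotonic calibration of importance weights. For observed labels, Gupta & Ramdas (2021) analyze quantile bins without sample splitting. Rossellini et al. (2026) handle adaptive intervals by rounding their endpoints to a quantile grid of mesh $1/n$ and applying Bernstein's inequality to each interval. We use the same grid. Our response, however, depends on all $B$ values of the previous iterate, so we bound the whole regression step at once to avoid paying for these values in every bin.

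**Least squares and fitted iteration.** The ingredients of our proof are classical. The second moment of an excess squared loss is bounded by a multiple of its mean, which gives fast rates from a union bound (Barron, 1991; Lee et al., 1996; Györfi et al., 2002). Chen & Jiang (2019) use this in fitted iteration over finite classes, with the union also running over the previous iterate. Replacing a group of functions by a common lower bound is bracketing (van der Vaart & Wellner, 1996, Section 2.4), and Nobel (1996) studies adaptive histograms by counting partitions. Our contribution is to show that these devices, used at one scale, prove BC's theorem. The doubly robust identity and the error propagation in Appendix B follow BC, the latter in the manner of Munos & Szepesvári (2008). We rederive both.

## 2 Calibration for Value Functions

### 2.1 Setup and Notation

The data are $n$ independent copies $O_i$ of $O=(S,A,R,S')$. Here $S\sim\rho$, the discrete action $A$ is drawn from $b_0(\cdot\mid S)$, and $(R,S')$ is the resulting reward and next state. The target policy $\pi$ has density $w_\pi=\pi/b_0$ with respect to $b_0$, and the discount is $\gamma\in[0,1)$. Write $(\pi u)(s)=\sum_a\pi(a\mid s)u(s,a)$, and similarly $b_0u$. Let $P_\pi$ be the state transition operator under $\pi$, and put

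$$q_f(s,a)=\mathbb E[R+\gamma f(S')\mid S=s,A=a],\qquad \mathcal T_\pi f=\pi q_f .$$

The value function $v_0$ is the bounded fixed point of $\mathcal T_\pi$.

We write $\|\cdot\|$ for the $L^2(\rho)$ norm and $P_n$ for the sample mean. The empirical $L^2$ norms over the pairs $(S_i,A_i)$ and over the states $S_i'$ are $\|\cdot\|_{n,S,A}$ and $\|\cdot\|_{n,S'}$. A state function with no displayed argument is evaluated at $S$.

### 2.2 Calibration Error and Doubly Robust Targets

The calibration error of a fixed function $v$ is

$$\mathrm{Cal}_{\ell^2}(v)=\big\|v-\mathbb E[\mathcal T_\pi v(S)\mid v(S)]\big\| .$$

Given estimates $\widehat w_\pi$ and $f\mapsto\hat q_f$, define

$$\widehat Y_f(O)=(\pi\hat q_f)(S)+\widehat w_\pi(A\mid S)\{R+\gamma f(S')-\hat q_f(S,A)\},\qquad \widehat{\mathcal T}_\pi f(s)=\mathbb E[\widehat Y_f\mid S=s].$$

Conditioning on $(S,A)$ gives $\widehat{\mathcal T}_\pi f=\pi\hat q_f+b_0\{\widehat w_\pi(q_f-\hat q_f)\}$. Subtracting $\pi q_f$ and using $\pi u=b_0(w_\pi u)$ yields

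$$\|\widehat{\mathcal T}_\pi f-\mathcal T_\pi f\|=\big\|b_0\{(\widehat w_\pi-w_\pi)(\hat q_f-q_f)\}\big\|=:\eta(f). \tag{1}$$

## 3 Post-hoc Bellman Calibration

### 3.1 Fitted Bellman Calibration

Fix an initial predictor $\hat v$, a bound $M$, and an integer $1\le B\le n$. Let $\mathcal I$ be a deterministic family of partitions $I=(I_1,\dots,I_B)$ of $\mathbb R$ into ordered, possibly empty, intervals. It may contain one partition or all of them. The bins of $I$ are the sets $\{s:\hat v(s)\in I_b\}$.

Let $\mathcal H_I$ be the class of functions that are constant on these bins and bounded by $M$, and let $\mathcal H=\bigcup_{I\in\mathcal I}\mathcal H_I$. The projection $\Pi_I$ replaces a function by its $\rho$-average on each bin, and by zero on null bins.

The algorithm selects $\hat I\in\mathcal I$ by any rule, possibly using the sample. It then sets $V_0=\hat v$ and

$$V_k\in\arg\min_{V\in\mathcal H_{\hat I}}P_n(\widehat Y_{V_{k-1}}-V)^2,\qquad k\ge1. \tag{2}$$

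Under C1 below, averages of targets lie in $[-M,M]$. Thus (2) is ordinary averaging on every bin that contains data.

### 3.2 Histogram Calibration

**Calibration error.** We use BC's three conditions.

**C1 Boundedness.** $|\hat v|\le M$, $|\widehat w_\pi|\le W$, and $|\widehat Y_f|,|\mathcal T_\pi f|\le M$ for all $f\in\mathcal H\cup\{\hat v\}$.

**C2 Sample splitting.** The objects $\hat v$, $\widehat w_\pi$, and $f\mapsto\hat q_f$ are independent of the sample. We condition on them throughout.

**C3 Stability.** Almost surely, $\|\hat q_f-\hat q_g\|_{n,S,A}\le L\|f-g\|_{n,S'}$ for all $f,g\in\mathcal H$.

As in BC's Appendix H, the class on which the conditions hold is nonrandom. The bound on $\widehat w_\pi$ is part of C1 in the preprint. The conference version omits it from the list but invokes it in the proof of Lemma S7, and Appendix C below shows that it cannot simply be dropped.

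For $\delta\in(0,1)$, set

$$\Lambda=L+W(1+L),\qquad \kappa=24+12\Lambda^2,\qquad \varepsilon_n=16M\sqrt{\frac{\kappa\{7B\log(en/B)+\log(1/\delta)\}}{n}} .$$

**Theorem 1 (Calibration error; BC, Theorem 3).** *Under C1–C3, the following holds with probability at least $1-\delta$ for all $K\ge1$ simultaneously:*

$$\mathrm{Cal}_{\ell^2}(V_K)\le\varepsilon_n+\big\|b_0\{(\widehat w_\pi-w_\pi)(\hat q_{V_K}-q_{V_K})\}\big\|+\big\|\widehat{\mathcal T}_\pi V_K-\widehat{\mathcal T}_\pi V_{K-1}\big\| .$$

For $B\le n/2$ we have $\log(en/B)\le3\log(n/B)$, and hence

$$\varepsilon_n\le C\left\{\sqrt{\frac Bn\log\frac nB}+\sqrt{\frac{\log(1/\delta)}n}\right\},$$

where $C$ depends only on $M$, $L$, and $W$. This is BC's bound. The same conversion works whenever $B/n$ is bounded away from one. At $B=n$ the form with $\log(n/B)$ is false (Appendix C), which is why we keep the factor $e$.

The proof, in Appendix A, shows that every histogram regression step lies within $\varepsilon_n$ of its population counterpart. The theorem then follows from the triangle inequality.

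**Value error.** Let $V^\star$ be the bounded fixed point of the sup-norm contraction $\Pi_{\hat I}\mathcal T_\pi$. Define

$$c_t=\left\|\frac{d\{\rho(\Pi_{\hat I}P_\pi)^t\}}{d\rho}\right\|_\infty,\qquad \mathcal C_{B,\gamma}=\Big\{(1-\gamma)\sum_{t\ge0}\gamma^t\sqrt{c_t}\Big\}^2 .$$

**C4 Concentrability.** $\mathcal C_{B,\gamma}<\infty$.

**Corollary 2 (Value error; BC, Theorem 4).** *Under C1–C4, the following holds with probability at least $1-\delta$ for all $K\ge1$ simultaneously:*

$$\|V_K-v_0\|\le\gamma^K\|\hat v-V^\star\|_\infty+\frac{\sqrt{\mathcal C_{B,\gamma}}}{1-\gamma}\Big\{\|\Pi_{\hat I}v_0-v_0\|+\varepsilon_n+\max_{0\le j<K}\eta(V_j)\Big\}.$$

## 4 Conclusion

The histogram guarantee for Bellman calibration reduces to a finite union bound. Rounding at the scale of the squared error absorbs the dependence of the bins and targets on the sample, with no loss in the rate. This relies on the logarithm already present in the histogram bound. The argument does not give BC's logarithm-free rate for isotonic calibration.

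## A Proof of Theorem 1

Dividing rewards, value functions, and $\hat q$ by $M$ leaves $L$ and $W$ unchanged, so we take $M=1$. For a state function $h$ and a set of states $D$, put

$$\Phi h(O)=\tfrac13\{h(S)+h(S')+P_\pi h(S)\},\qquad \mu(D)=\mathbb E\,\Phi\mathbf 1_D .$$

Then $\mu$ is a probability measure, and $\mathbb E\,\Phi h=\int h\,d\mu$.

A *step* is a tuple $\tau=(I,f,V,m)$ with

$$I\in\mathcal I,\qquad f\in\mathcal H_I\cup\{\hat v\},\qquad V\in\mathcal H_I,\qquad m=\Pi_I\widehat{\mathcal T}_\pi f\in\mathcal H_I .$$

Here $f$ is a possible previous iterate, $V$ is a possible fit, and $m$ is the population fit. The set of steps does not depend on the sample.

### A.1 Technical lemmas

**Lemma S1 (Stability of targets).** *Almost surely, for all $f,g\in\mathcal H$,*

$$P_n(\widehat Y_f-\widehat Y_g)^2\le3\Lambda^2\,P_n\Phi[(f-g)^2].$$

*Proof.* With $h=f-g$ and $\Delta=\hat q_f-\hat q_g$,

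$$\widehat Y_f-\widehat Y_g=(\pi\Delta)(S)+\widehat w_\pi\{\gamma h(S')-\Delta(S,A)\}.$$

By C3, the second summand has empirical norm at most $W(1+L)\|h\|_{n,S'}$.

For the first summand, keep the states $S_i$ and redraw the rest of each transition under $\pi$. The law of the new sample has density $\prod_iw_\pi(A_i\mid S_i)$ with respect to the original law, so it too satisfies C3 almost surely, for all $f,g$ at once. Square that inequality and average over the redraw. Together with Jensen's inequality, this gives

$$P_n(\pi\Delta)^2\le P_n\pi(\Delta^2)\le L^2P_nP_\pi(h^2).$$

Both $\|h\|_{n,S'}^2$ and $P_nP_\pi(h^2)$ are at most $3P_n\Phi(h^2)$. The triangle inequality finishes the proof. ∎

**Lemma S2 (Rounding).** *The steps can be divided into at most $(en/B)^{7B}$ nonrandom groups with the following property. Each group has a state function $\omega$, with $0\le\omega\le3$ and $\int\omega\,d\mu\le3B/n$, such that any two of its steps satisfy, at every state,*

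$$|f-\tilde f|,\ |V-\tilde V|,\ |m-\tilde m|\le\omega .$$

*Within a group, either every $f$ equals $\hat v$ or every $f$ belongs to $\mathcal H$.*

*Proof.* Let $D_j=\{s:\hat v(s)\in I_1\cup\dots\cup I_j\}$. Group the steps according to

- the integers $\lfloor n\mu(D_j)\rfloor$ for $1\le j<B$, and
- the integers $\lfloor nx/B\rfloor$, where $x$ runs through the $3B$ bin values of $f$, $V$, and $m$.

When $f=\hat v$, record a special symbol in place of each value of $f$.

The first list is nondecreasing in $\{0,\dots,n\}$, so it has at most $\binom{n+B}{B}\le(2en/B)^B$ possibilities. Each entry of the second list has at most $2n/B+3\le5n/B$ possibilities. Since $250e<e^7$, the number of groups is at most $(2en/B)^B(5n/B)^{3B}\le(en/B)^{7B}$.

Fix a group and an index $j$. The sets $D_j$ occurring in the group are preimages of nested half-lines, and their measures lie in one interval of length $1/n$. Their union and intersection are monotone limits of sequences of these sets, so they differ by a set $G_j$ with $\mu(G_j)\le1/n$.

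Outside $G=\bigcup_{j<B}G_j$, a state has the same bin index for every step in the group, so corresponding values differ by at most $B/n$. On $G$ they differ by at most $2$. Take $\omega=B/n+2\cdot\mathbf 1_G$. ∎

The excess loss of a step is

$$\ell_\tau=(\widehat Y_f-V)^2-(\widehat Y_f-m)^2=(V-m)(V+m-2\widehat Y_f).$$

The residual $\widehat Y_f-m$ has mean zero on each bin, where $V-m$ is constant. Therefore

$$\mathbb E\,\ell_\tau=\|V-m\|^2,\qquad|\ell_\tau|\le4|V-m|. \tag{S1}$$

**Lemma S3 (Uniform one-step bound).** *With probability at least $1-\delta$, every step with $P_n\ell_\tau\le0$ satisfies $\|V-m\|\le\varepsilon_n$.*

*Proof.* Call a step *bad* if $\|V-m\|>\varepsilon_n$. Consider a group containing a bad step, and fix one such step $\tilde\tau$ without reference to the sample. Put

$$d=\tilde V-\tilde m,\qquad a=\|d\|^2>\varepsilon_n^2,\qquad X=\ell_{\tilde\tau}-\tfrac12d^2-\kappa\,\Phi\omega .$$

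*Comparison within the group.* Let $\tau$ be any step in the group. Replacing $\widehat Y_{\tilde f}$ by $\widehat Y_f$ in $\ell_{\tilde\tau}$ lowers it by

$$2d\,(\widehat Y_f-\widehat Y_{\tilde f})\le\tfrac12d^2+2(\widehat Y_f-\widehat Y_{\tilde f})^2 .$$

Then replacing $\tilde V,\tilde m$ by $V,m$ changes each of the two squares by at most $4\omega(S)\le12\,\Phi\omega$. Hence

$$\ell_\tau\ge\ell_{\tilde\tau}-\tfrac12d^2-2(\widehat Y_f-\widehat Y_{\tilde f})^2-24\,\Phi\omega .$$

Since $(f-\tilde f)^2\le2\omega$, Lemma S1 gives $2P_n(\widehat Y_f-\widehat Y_{\tilde f})^2\le12\Lambda^2P_n\Phi\omega$. This is trivial if $f=\tilde f=\hat v$. Thus, almost surely,

$$P_n\ell_\tau\ge P_nX\qquad\text{for every $\tau$ in the group.} \tag{S2}$$

*Chernoff bound.* The variable $\kappa\Phi\omega$ lies in $[0,3\kappa]$, and its mean is at most $3\kappa B/n\le\varepsilon_n^2/4\le a/4$. Also $|\ell_{\tilde\tau}-\frac12d^2|\le5|d|\le10$. By (S1) and $\kappa\ge24$,

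$$|X|\le4\kappa,\qquad \mathbb EX\ge a-\frac a2-\frac a4=\frac a4,\qquad \mathbb EX^2\le2\cdot25a+2\cdot3\kappa\cdot\frac a4\le4\kappa a .$$

Take $\lambda=1/(32\kappa)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb E\,e^{-\lambda X}\le1-\frac{\lambda a}4+4\lambda^2\kappa a=1-\frac a{256\kappa}.$$

By Markov's inequality and independence,

$$\Pr(P_nX\le0)\le(\mathbb E\,e^{-\lambda X})^n\le\exp\Big(-\frac{n\varepsilon_n^2}{256\kappa}\Big)=\delta\,(en/B)^{-7B}.$$

Sum this over the groups that contain a bad step. By (S2), with probability at least $1-\delta$, every bad step has $P_n\ell_\tau>0$. ∎

### A.2 Proof of Theorem 1

Fix a sample in the event of Lemma S3, and write $\Pi=\Pi_{\hat I}$. By (2), the step $(\hat I,V_{k-1},V_k,\Pi\widehat{\mathcal T}_\pi V_{k-1})$ has nonpositive empirical excess loss. Hence

$$\|V_k-\Pi\widehat{\mathcal T}_\pi V_{k-1}\|\le\varepsilon_n\qquad\text{for all }k\ge1. \tag{S3}$$

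Let $E_K$ denote conditional expectation given $V_K(S)$ under $\rho$. Because $V_K$ is constant on bins, $E_K\Pi=E_K$. Also $E_KV_K=V_K$. It follows that

$$V_K-E_K\mathcal T_\pi V_K=E_K\Big[(V_K-\Pi\widehat{\mathcal T}_\pi V_{K-1})+(\widehat{\mathcal T}_\pi V_{K-1}-\widehat{\mathcal T}_\pi V_K)+(\widehat{\mathcal T}_\pi V_K-\mathcal T_\pi V_K)\Big].$$

The left side has norm $\mathrm{Cal}_{\ell^2}(V_K)$, and $E_K$ does not increase norms. The triangle inequality, (S3), and (1) give the theorem. ∎

## B Proof of Corollary 2

Work on the same event, and put $Q=\Pi P_\pi$. Jensen's inequality gives

$$\|Q^th\|^2\le\int h^2\,d(\rho Q^t)\le c_t\|h\|^2. \tag{S4}$$

For any bounded $v$, the equation $v_0=\mathcal T_\pi v_0$ implies

$$v-v_0=\gamma Q(v-v_0)+(v-\Pi\mathcal T_\pi v)+(\Pi v_0-v_0).$$

Iterating, we obtain

$$v-v_0=\sum_{t\ge0}\gamma^tQ^t\{(v-\Pi\mathcal T_\pi v)+(\Pi v_0-v_0)\}. \tag{S5}$$

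Let $e_k=V_k-\Pi\mathcal T_\pi V_{k-1}$. By (S3) and (1), $\|e_k\|\le\varepsilon_n+\eta(V_{k-1})$. Unroll the recursion $V_k-V^\star=\gamma Q(V_{k-1}-V^\star)+e_k$ and add (S5) with $v=V^\star$:

$$V_K-v_0=\gamma^KQ^K(\hat v-V^\star)+\sum_{t=0}^{K-1}\gamma^tQ^te_{K-t}+\sum_{t\ge0}\gamma^tQ^t(\Pi v_0-v_0).$$

Bounding the first term in sup norm and the two sums by (S4) proves the corollary. ∎

The derivations of (S4) and (S5) also apply when $\Pi$ is conditional expectation given $\hat v(S)$, with $c_t$ defined accordingly. Taking $v=\hat v$ then gives BC's calibration–refinement bound, its Theorem 1. BC uses this direct route for the control analogue in its Theorem S14.

## C Additional Details on the Statement

Both examples take $\gamma=0$ and $\pi=b_0$. In each, $\widehat{\mathcal T}_\pi f=\mathcal T_\pi f=0$ for all $f$. The last two terms in Theorem 1 therefore vanish, and $\mathrm{Cal}_{\ell^2}(V_K)=\|V_K\|$.

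**The logarithm at $B=n$.** Let $R$ be an independent fair sign, let $\widehat w_\pi=1$ and $\hat q_f=0$, and let $\hat v(S)$ have a continuous law. With one observation per bin, $|V_K|=1$ everywhere. The calibration error is $1$, although $\log(n/B)=0$.

**The bound on the weights.** Let $S$ be uniform on $n^2$ points and $A$ an independent fair sign. Take $R=0$, $\hat v=0$, and $B=M=1$, so the iterates are constants $c\in[-1,1]$. Put $\widehat w_\pi=W$ and $\hat q_c(s,a)=-a\varphi_c(s)/W$, where $|\varphi_c|\le1$. Then $\widehat Y_c=A\varphi_c(S)$.

Choose the values of $\varphi_0$ to be linearly independent over $\mathbb Q$. With probability at least $1/2$, the $S_i$ are distinct. In that case $V_1=P_n[A\varphi_0(S)]$ is nonzero and determines the set of pairs $(S_i,A_i)$. For each of the finitely many values $c$ that arise in this way, define $\varphi_c(S_i)=A_i$, with $\varphi_c=0$ at the other states. Interpolate linearly in $c$, and extend constantly beyond the extreme values.

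For $W$ large enough, C3 holds with $L=1$. Yet $V_2=1$ with probability at least $1/2$, for every $n$. The constant in the theorem therefore cannot depend on $M$ and $L$ alone.
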